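\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\allowdisplaybreaks

\title{Consistent Estimation for Partition-wise Models\\ with More Regions than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition-wise model divides the predictor space by a grid and attaches a simple submodel to each region. Cheung, Aue and Lee established consistency of a minimum description length (MDL) estimate of a fixed grid, assuming normal errors and knowledge of the predictors that carry change points. This paper first removes both assumptions. For predictors with a density bounded above and below, the same estimate is shown to identify the grid and every submodel almost surely, in linear regression with finite error variance and in logistic and probit regression. The paper then determines, up to constants, how fine a grid can be recovered by any method. If $B\ge2$ predictors carry change points, with comparable spacings and with jumps bounded away from zero, the critical number of regions is $(n^2/\log n)^{B/(B+1)}$, far more than the sample size $n$. A nearly linear-time estimator attains this limit and the minimax rate for the change locations, without moment conditions and without knowledge of the link function.
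\end{abstract}

\section{Introduction}

Partition-wise models describe a complicated regression surface through simple pieces. In the version of \citet{CAL}, some of the predictors carry change points, the change points generate a grid, and each region of the grid has its own linear, logistic or probit submodel. These authors estimate all components by minimizing an MDL criterion. Their main result, Theorem 4.2, states that the numbers and relative locations of the change points are strongly consistent for a fixed grid, provided that the errors are normal and the set of predictors with change points is known. A corollary treats the probit link. The argument given there ends with convergence in probability and provides no rate. The logistic model with an unknown number of change points and the selection of variables within regions are left open.

For a single ordering variable, the theory goes back to \citet{Yao}. \citet{GP} select the number of thresholds by information criteria, and \citet{DY} and \citet{YTL} study MDL for piecewise stationary and threshold time series.\footnote{BIC-type criteria for segmented logistic regression are studied in a 2025 Syracuse University dissertation, \url{https://surface.syr.edu/etd/2234/}.} A threshold is estimated at rate $n^{-1}$ at a jump \citep{Chan}, and at rate $n^{-1/3}$ at a kink if continuity is not imposed \citep{HLS}. \citet{ZLT} develop least squares theory for several threshold variables and a fixed number of regimes. For data on a lattice, rectangular partitions are estimated by \citet{BCL}, \citet{MYR} and, most recently, \citet{Kaul}.

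In all of this work every region contains data. Results in other fields suggest that structure can be found with fewer observations than are needed to fit it. \citet{KV} estimate explained variance with fewer observations than parameters, and \citet{BHK} select the $k$ relevant arguments of a noiseless Boolean function from roughly $2^{k/2}$ samples. These problems involve no unknown boundaries. It does not seem to be known how many regions a partition-wise model may have before its grid becomes impossible to estimate.

This paper makes two contributions. The first completes the theory of the MDL estimate for a fixed grid (Theorem~\ref{thm:mdl}). The criterion is unchanged, the predictors with change points are unknown, the errors need only a finite variance, and the logistic model is included. The conclusion covers variable selection and gives rates. The second and main contribution lets the grid grow with $n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Suppose that the intervals on predictor $b$ have length at least $1/L_b$, so that there are at most $\bar R=\prod_bL_b$ regions, and that the jumps are bounded away from zero. A new estimator finds all change points with error of order
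\[
\frac{\log n}{n}+\frac{\bar R\log n}{n^2}
\]
whenever this quantity is below a small multiple of the minimum spacing. If it is much larger than the minimum spacing, no estimator can even count the change points. With two split predictors, for example, a grid of order $n^{4/3}/(\log n)^{2/3}$ regions can be recovered, although almost all of its regions are empty.

Several ingredients are borrowed. Learning a projection direction on one half of the sample and scanning the other half is due to \citet{WS}. Retaining the narrowest significant intervals follows \citet{BCF} and \citet{PCV}. The lower bound uses random signs, as in \citet{Pan}, and a two-term rate of the above kind is familiar from high-dimensional clustering \citep{Nda}.

Section~\ref{sec:model} describes the models and Section~\ref{sec:est} the two estimators. Section~\ref{sec:theory} states the results, Section~\ref{sec:comp} treats computation, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

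\section{Partition-wise Regression and Classification Models}
\label{sec:model}

Let $(\x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\x,y)$, where $\x\in(0,1]^P$ and $P$ is fixed. Put $\z=(1,\x')'$. A \emph{box} is a product of intervals of the form $(u,v]$, and $|A|$ denotes the volume of a box $A$.

A grid is given by change points $0<t_{1,b}<\dots<t_{l_b,b}<1$ for $b=1,\dots,P$. They divide axis $b$ into $l_b+1$ intervals and the cube into $R=\prod_b(l_b+1)$ boxes $\cR_1,\dots,\cR_R$, called regions. Write $\cL=(l_1,\dots,l_P)$, $\cB=\{b:l_b\ge1\}$ and $B=|\cB|$. Note that $\cL$ determines $\cB$. Region $r$ has a submodel $S_r\subseteq\{0,\dots,P\}$ of size $s_r$ and a coefficient vector $\beta_r$ that vanishes outside $S_r$. These define
\[
\eta(\x)=\z'\beta_r,\qquad \x\in\cR_r .
\]
True quantities carry the superscript $0$, and $S_r^0$ is the support of $\beta_r^0$. The linear, logistic and probit models are
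\begin{align}
&y=\eta^0(\x)+\varepsilon,\quad\text{with $\varepsilon$ independent of $\x$},\label{lin}\\
&\Pr(y=1\mid\x)=1-\Pr(y=0\mid\x)=e^{\eta^0(\x)}/(1+e^{\eta^0(\x)}),\label{logit}\\
&\Pr(y=1\mid\x)=1-\Pr(y=0\mid\x)=\Phi(\eta^0(\x)).\label{probit}
\end{align}

The true grid is taken to be minimal: each change point separates at least one pair of adjacent regions with different coefficients. When predictor $b$ is under consideration, write $\x=(u,\vv)$, where $u=x_b$ and $\vv$ collects the other coordinates. The \emph{size} of a true change point $t$ of this predictor is
\[
\Big(\int\{\eta^0(t+,\vv)-\eta^0(t-,\vv)\}^2\,d\vv\Big)^{1/2}.
\]
\citet{Kaul} use the same measure for a $2\times2$ grid. The change point is a \emph{jump} if its size is positive and a \emph{kink} otherwise. If $P=1$, then $\vv$ ranges over a single point of mass one.

\section{Change Point Detection Using MDL and Template Scans}
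\label{sec:est}

\subsection{The MDL Criterion}

Let $n_{j,b}$ count the observations in the $j$th interval of predictor $b$, and let $n_r$ count those in $\cR_r$. \citet{CAL} assign to a model the code length
\[
\pen=B\log_2P+\sum_{b\in\cB}\Big[\log_2(B+1)+\log_2(l_b+1)+\sum_{j=1}^{l_b+1}\log_2n_{j,b}\Big]+\sum_{r=1}^R\Big[\log_2R+\frac{s_r}{2}\log_2n_r\Big].
\]
Let $\ell(y,\eta)$ be $(y-\eta)^2$ in model~\eqref{lin} and the negative log-likelihood in models~\eqref{logit} and~\eqref{probit}. With $\Gamma_n(\eta)=\sum_i\ell(y_i,\eta(\x_i))$, their criteria for regression and for binary responses are
\begin{equation}
\mathrm{MDL}_{\rm reg}=\pen+\frac n2\log\frac{\Gamma_n(\eta)}{n},\qquad
\mathrm{MDL}_{\rm bin}=\pen+\Gamma_n(\eta).
\label{mdl}
\end{equation}
As in their paper, a minimum span $\delta>0$ is fixed. A grid is \emph{admissible} if all $n_{j,b}\ge\delta n$ and all $n_r\ge1$. The MDL estimate is any minimizer of~\eqref{mdl} over admissible grids, submodels and coefficients.

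\subsection{The Template Scan}
\label{sec:scan}

Since MDL fits every region, it cannot return more than $n$ regions, however small $\delta$ is. The second estimator fits no region. Half of the data are used to form a rough picture, called a template, of the jump across a possible boundary. The template may be zero almost everywhere and noisy elsewhere, but it is correlated with the true jump. The other half of the data are used to test for this correlation.

Put $Y_i=\tanh(y_i)$ and $m=\lfloor n/2\rfloor$. A \emph{window} of \emph{step} $h$ is an interval $I=(jh,(j+3)h]\subseteq(0,1]$, where $j$ is an integer and $h\ge1/n$ is a power of two. Let $s_I$ be $-1$ on the first third of $I$, $+1$ on the last third, and $0$ elsewhere.

A \emph{mesh} divides each of the $P-1$ axes of $\vv$ into equal parts, the number of parts on each axis being a power of two not exceeding $n$. Let $K$ be the number of its boxes. For a mesh box $D$, let $\phi_D(\vv)\in\mathbb R^P$ vanish outside $D$ and have on $D$ the entries $1$ and $\sqrt{12}(v_a-\bar v_a)/h_a$, $a\ne b$. Here $\bar v_a$ and $h_a$ are the midpoint and length of side $a$ of $D$. Then $|\phi_D|^2\le3P$, and the entries of $\sqrt K\phi_D$ are an orthonormal basis of the affine functions on $D$. The inner product and norm of $L^2(d\vv)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

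Given constants $C_0>0$ and $\alpha\in(0,1]$, the following steps are applied to each predictor $b$.

\begin{enumerate}
\item \emph{Templates.} Take every window $H$, every mesh and every $k\in\{1,2,4,\dots\}$ with $k\le n$. Let $\cO$ be the set of mesh boxes $D$ for which $H\times D$ contains at least $k$ of $\x_1,\dots,\x_m$. For $D\in\cO$, let $\hat\theta_D$ be the average of $s_H(u_i)Y_i\phi_D(\vv_i)$ over the first $k$ of these observations. The template is $w=\sum_{D\in\cO}\hat\theta_D'\phi_D$.
\item \emph{Tests.} For each template and each window $I\subseteq H$, of step $h$ say, compute
\[
T=\sum_{i=m+1}^{2m}s_I(u_i)Y_iw(\vv_i),\qquad
\tau=C_0\Big\{\|w\|\sqrt{mh\log n}+\log n+mh^{1+\alpha}\frac{|\cO|}{K}\Big\}.
\]
Flag $I$ if $|T|>\tau$ for at least one template.
\item \emph{Selection.} Visit the flagged windows in order of increasing length, and keep a window if it is disjoint from those already kept. The midpoints of the kept windows are the estimated change points $\hat t_{1,b}<\dots<\hat t_{\hat l_b,b}$.
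\end{enumerate}

\section{Large-Sample Theory}
\label{sec:theory}

Throughout, $\x$ is assumed to have an unknown density $p$ satisfying, for some $M\ge1$,
\begin{equation}
1/M\le p\le M\quad\text{on }(0,1]^P.
\label{design}
\end{equation}
The predictors may be dependent. \citet{CAL} state only that the predictors are bounded, but some further condition is needed, since a change point in a gap of the design cannot be located. The first theorem concerns their estimator and a true model that does not vary with $n$.

\begin{theorem}
\label{thm:mdl}
Let the data follow \eqref{lin}, \eqref{logit} or \eqref{probit}, and let \eqref{design} hold. In model~\eqref{lin} assume that $E\varepsilon=0$ and $0<\sigma^2=E\varepsilon^2<\infty$. Suppose that every interval of the true grid has probability greater than $\delta$. Then, with probability one, for all large $n$ the MDL estimate satisfies
\[
\hat\cB=\cB^0,\qquad\hat\cL=\cL^0,\qquad\hat S_r=S_r^0\quad\text{for all }r.
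\]
Moreover, each of the quantities
\[
n|\hat\beta_r-\beta_r^0|^2,\qquad n|\hat t_{j,b}-t^0_{j,b}|\ \text{ at a jump},\qquad n|\hat t_{j,b}-t^0_{j,b}|^3\ \text{ at a kink}
\]
is $O_p(1)$, and is $o(\log n)$ with probability one.
\end{theorem}

By the Glivenko--Cantelli theorem, the relative locations $n^{-1}\#\{i:x_{i,b}\le\hat t_{j,b}\}$ also converge almost surely. This is the form in which \citet{CAL} state consistency.

The true model is now allowed to depend on $n$. Fix $M$, $\alpha\in(0,1]$ and $\nu>0$. For positive integers $L_1,\dots,L_P$ and $\Delta\in(0,1]$, let $\Theta$ be the class of distributions with the following properties.
\begin{itemize}
\item[(A1)] Condition~\eqref{design} holds, and $|p(\x)-p(\tilde\x)|\le M|\x-\tilde\x|^\alpha$.
\item[(A2)] All $|\beta_r^0|_1\le M$, and $E[\tanh(y)\mid\x]=\mu(\eta^0(\x))$ for a function $\mu:[-M,M]\to[-1,1]$ with $\nu\le\mu'\le M$.
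\item[(A3)] The true intervals of predictor $b$ have length at least $1/L_b$, and every true change point has size at least $\Delta$.
\end{itemize}
For suitable $\nu$, the condition on $\mu$ holds in models~\eqref{logit} and~\eqref{probit}. It also holds in model~\eqref{lin} for any error distribution, because $\mu'(s)=E\cosh^{-2}(s+\varepsilon)$ is continuous and takes values in $(0,1]$. A predictor with $L_b=1$ has no change point. Define
\[
L=\max_bL_b,\qquad\bar R=\prod_bL_b,\qquad
\rho=\frac{\log n}{n\Delta^2}\Big(1+\frac{\bar R}{n\Delta^2}\Big).
\]
It is assumed that $n\ge3$, $L\ge2$ and
\begin{equation}
L_b^{-\alpha}\le M\Delta^2\quad\text{whenever }L_b\ge2 .
\label{side}
\end{equation}
Condition~\eqref{side} limits how fast the jumps may shrink. It is automatic if $\Delta^2\ge1/M$.

\begin{theorem}
\label{thm:upper}
Let $C_0$ be sufficiently large, depending only on $P$ and $M$. There are constants $c,C>0$, depending only on $P,M,\alpha,\nu,C_0$, such that the following holds. If $L\rho\le c$, then for every distribution in $\Theta$ the template scan satisfies
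\[
\Pr\Big(\hat\cB=\cB^0,\ \hat\cL=\cL^0,\ \max_{j,b}|\hat t_{j,b}-t^0_{j,b}|\le C\rho\Big)\ge1-n^{-2}.
\]
\end{theorem}

The scan uses no knowledge of $\cB^0$, the $L_b$, $\Delta$ or $\mu$. The error probabilities are summable, so along any sequence of such models the event in the theorem holds almost surely for all large $n$. The next result is a converse.

\begin{theorem}
\label{thm:lower}
Fix one of the models \eqref{lin} with $N(0,1)$ errors, \eqref{logit} or \eqref{probit}, and let $\nu$ be small enough for it to satisfy (A2). Let $\Theta_0$ consist of the members of $\Theta$ that follow this model with $p\equiv1$. Put $\rho_*=\rho\log L/\log n$. There is an absolute constant $C$ such that, for every estimator and every $0<h\le1/L$,
\begin{align*}
\inf_{\Theta_0}\Pr(\hat\cL=\cL^0)&\le C\Big(\frac1{L\rho_*}+L^{-1/4}\Big),\\
\inf_{\Theta_0}\Pr\Big(\hat\cL=\cL^0,\ \max_{j,b}|\hat t_{j,b}-t^0_{j,b}|<\frac h2\Big)&\le C\Big(\frac h{\rho_*}+L^{-1/4}\Big).
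\end{align*}
\end{theorem}

Together the two theorems locate the boundary of consistency.

\begin{corollary}
\label{cor}
Let $n\to\infty$, with $L_1,\dots,L_P,\Delta$ depending on $n$ subject to~\eqref{side}, and with $\nu$ as in Theorem~\ref{thm:lower}. Below, $c>0$ is a sufficiently small constant.
\begin{enumerate}
\item[(i)] If $L\rho\le c$, the scan has $\inf_\Theta\Pr(\hat\cL=\cL^0)\to1$. If $L\rho\to\infty$, every estimator has $\inf_\Theta\Pr(\hat\cL=\cL^0)\to0$.
\item[(ii)] If $L\rho\le c$ and $L\ge n^a$ for a fixed $a>0$, then $\rho$ is the minimax rate, in probability, for the largest error in the change locations.
\item[(iii)] Let $\Delta\ge M^{-1/2}$ be fixed, let $L_b=L$ for $B$ predictors, and let $L_b=1$ for the others. Then the two conclusions in (i) hold when $\bar R\le cR_n^*$ and when $\bar R/R_n^*\to\infty$, respectively, where
\[
R_n^*=\frac n{\log n}\quad(B=1),\qquad R_n^*=\Big(\frac{n^2}{\log n}\Big)^{B/(B+1)}\quad(B\ge2).
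\]
\end{enumerate}
\end{corollary}

The second term of $\rho$ has a simple interpretation. When there are $\bar R\gg n$ regions, an observation indicates its side of a boundary only if it can be compared with another observation in an adjoining region. About $n^2/\bar R$ such pairs exist, and this number replaces $n$ as the effective sample size.

\section{Computation of the Template Scan}
\label{sec:comp}

The scan can be computed exactly in $O(n(\log n)^{P+2})$ arithmetic operations. There are $O((\log n)^{P+1})$ choices of the predictor, the step of $H$, the mesh and $k$. For each choice an observation lies in at most three windows $H$. Sorting the observations by window and mesh box therefore gives all templates, their norms and the values $w(\vv_i)$ in $O(n\log n)$ operations, without visiting empty boxes. Each observation then enters $O(\log n)$ of the $O(n)$ sums $T$. The selection step handles $O(n)$ windows and takes $O(n\log n)$ operations.

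\section{Conclusion}
\label{sec:concl}

For a fixed grid, the MDL criterion of \citet{CAL} identifies the entire partition-wise model, in regression with finite variance and in classification with either link. For growing grids, the boundary of consistent estimation is $L\rho\asymp1$, and the template scan attains it even when almost all regions are empty. Both results assume a fixed number of continuous predictors. The second also assumes a H\"older design density and excludes kinks. Its constants have not been optimized, and the finite-sample calibration of $C_0$ has not been studied.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\section*{Proof of Theorem~\ref{thm:mdl}}

Three lemmas precede the proof. Constants in this section may depend on the true model and on $\delta$, but not on $n$ or on the candidate model.

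\begin{lemma}
\label{lem:affine}
Let $f$ be affine, let $A$ be a box of dimension at most $P$, and put $a=\sup_A|f|$.
\begin{enumerate}
\item[(i)] $|f|\ge a/2$ on a box $A'\subseteq A$ with $|A'|\ge4^{-P}|A|$. In particular, $\int_Af^2\ge c|A|a^2$.
\item[(ii)] If the sides of a box $A^*\supseteq A$ are at most $\vartheta$ times those of $A$, then $\sup_{A^*}|f|\le(1+2\vartheta)a$.
\item[(iii)] For any numbers $\xi_i$, $|\sum_{\x_i\in A}\xi_if(\x_i)|\le3a\sup_{A'}|\sum_{\x_i\in A'}\xi_i|$, where $A'$ ranges over the boxes in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=\prod_b(u_b,v_b]$, and let $f_b$ be the slopes of $f$. The oscillation of $f$ on $A$ is $\sum_b|f_b|(v_b-u_b)\le2a$, which gives (ii). For (i), shrink $A$ by the factor $1/4$ towards a corner at which $|f|=a$. For (iii), insert the representation $f(\x)=f(u_1,u_2,\dots)+\sum_bf_b\int_{u_b}^{v_b}1\{x_b>s\}\,ds$.
\end{proof}

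Let $\xi_i=-\partial_\eta\ell(y_i,\eta^0(\x_i))$. In all three models $E[\xi_i\mid\x_i]=0$. Also $\max(1,|\xi_i|)\le\zeta_i$, where $\zeta_i$ is square integrable and independent of $\x_i$: take $\zeta_i=1+2|\varepsilon_i|$ in~\eqref{lin} and a constant otherwise.

For $0\le d<1$, let $U(d)$ be the set of $\x$ with $|x_b-t^0_{j,b}|\le d$ for some $j,b$, and let $U(1)=(0,1]^P$. Then $\Pr(\x\in U(d))\le Cd$. With suprema taken over boxes, define
\[
W_n(d)=\sup_{A\subseteq U(d)}\Big|\sum_{i\le n}\xi_i1_A(\x_i)\Big|+\sup_{A\subseteq U(d)}\Big|\sum_{i\le n}\{1_A(\x_i)-\Pr(\x\in A)\}\Big|,
\]
and $W_n(0)=0$. Call a nonnegative random sequence \emph{negligible} if it is $O_p(1)$ and almost surely $o(\log n)$.

\begin{lemma}
\label{lem:emp}
For every $\epsilon>0$, the following sequences are negligible:
\[
W_n(1)^2/n,\qquad\sup_{0\le d\le1}\{W_n(d)-\epsilon nd\},\qquad\sup_{0\le d\le1}\{dW_n(d)-\epsilon nd^3\}.
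\]
\end{lemma}

\begin{proof}
The first step is the bound
\begin{equation}
\Pr\Big(\max_{n\le N}W_n(d)>t\Big)\le C\Big\{Nd\,E\min(1,\zeta/t)^4+(Nd/t^2)^2\Big\},\qquad t>0.
\label{tail}
\end{equation}
It is trivial unless $Nd/t^2$ is small. Consider either supremum in $W_n(d)$, with weights $\xi_i$ or $1$, and let $V_i$ be the weight multiplied by $1\{\zeta_i\le t,\ \x_i\in U(d)\}$. With probability at least $1-CNd\Pr(\zeta>t)$, no observation $i\le N$ in $U(d)$ is truncated. Truncation changes the expected sums by at most $CNd/t\le t/4$. Boxes form a VC class, so Theorems 2.6.7 and 2.14.1 of \citet{VW} give
\[
E\sup_A\Big|\sum_{i\le N}\{V_i1_A(\x_i)-EV_i1_A(\x_i)\}\Big|^4\le CE\Big(\sum_{i\le N}V_i^2\Big)^2 .
\]
The right side is at most $C\{NdE[\zeta^41\{\zeta\le t\}]+(Nd)^2\}$. The supremum is a submartingale in the sample size, so Doob's inequality proves~\eqref{tail}. In particular, the probability in~\eqref{tail} is at most $CNd/t^2$.

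Now let $k\in\{0,1\}$ and $x>0$. For $N=2^j$, $j\ge1$, and $d\in\{1,\frac12,\frac14,\dots\}$, put
\[
t=d^{-k}(\epsilon Nd^{2k+1}/16+x).
\]
Suppose that $\max_{n\le N}W_n(d)\le t$ for all these $d$. Since $W_n$ is nondecreasing in $d$, it follows that $\sup_{0\le d\le1}\{d^kW_n(d)-\epsilon nd^{2k+1}\}\le x$ for $N/2<n\le N$. The numbers $Nd^{2k+1}$ form a geometric sequence, so
\[
\sum_d\frac{Nd}{t^2}=\sum_d\frac{Nd^{2k+1}}{(\epsilon Nd^{2k+1}/16+x)^2}\le\frac Cx .
\]
Hence the two suprema are $O_p(1)$.

For the almost sure claim take $x=\epsilon'j$, with $\epsilon'>0$ arbitrary, and sum~\eqref{tail} over $j$ and $d$. The second terms contribute at most $C\sum_jj^{-2}$. For the first terms, note that
\begin{equation}
\sum_{(j,d):\,t\le s}Nd\le Cs^2\qquad\text{for all }s>0.
\label{count}
\end{equation}
Indeed, if $k=0$, then $t\le s$ forces $Nd\le Cs$ and $j\le Cs$, and one sums first over $d$. If $k=1$, it forces $Nd\le Cs/d$ and $1/d\le Cs$, and one sums first over $j$. Splitting into the ranges $t\le\zeta$ and $2^i\zeta<t\le2^{i+1}\zeta$, $i\ge0$, one obtains from~\eqref{count} that $\sum_{j,d}Nd\min(1,\zeta/t)^4\le C\zeta^2$. This has finite mean, and the Borel--Cantelli lemma applies.

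For $W_n(1)^2/n$, use the same argument with $d=1$ and $t=\sqrt{Nx}$. Here $N/t^2=1/x$, and \eqref{count} holds because $t\le s$ forces $N\le Cs^2$.
\end{proof}

The nonempty intersections of the regions of a candidate $\eta$ with the true regions are called \emph{cells}. On each cell $A$ the function $\eta-\eta^0$ is affine. Put $a_A=\sup_A|\eta-\eta^0|$ and $Q=\sum_A|A|a_A^2$.

\begin{lemma}
\label{lem:geom}
Suppose that all candidate and true intervals have length at least $\delta_0$, and that all $|\beta_r|\le M_1$. There are constants $c_0,C$, depending only on $\delta_0$, $M_1$ and the true model, such that $Q\le c_0$ implies the following.
\begin{enumerate}
\item[(i)] Each true change point has its own candidate change point on the same axis at distance less than $\delta_0/4$. If $d_0$ and $d_1$ are the largest of these distances over jumps and over kinks (zero if there are none), then $d_0+d_1^3\le CQ$.
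\item[(ii)] There is a map $\pi$ from the candidate regions onto the true regions such that $\gamma=\max_r|\beta_r-\beta^0_{\pi(r)}|$ satisfies $\gamma^2\le CQ$. If $\cL=\cL^0$, then $\pi$ matches corresponding regions.
\item[(iii)] For each cell $A$, either $a_A\le C\gamma$, or $A\subseteq U(d_0)$ and $a_A\le C$, or $A\subseteq U(d_1)$ and $a_A\le C(\gamma+d_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ be a true change point on axis $b$, at distance $d>0$ from the nearest endpoint of a candidate interval. Put $\bar d=\min(d,\delta_0/4)$. Choose true regions adjacent across $t$, with coefficients $\beta^-$ on the left and $\beta^+$ on the right, such that $f=\z'(\beta^+-\beta^-)$ is nonzero. At a jump, choose them so that $f$ is not identically zero on their common face. At a kink, $f$ is a nonzero multiple of $x_b-t$.

The common face contains a box $F$, with sides at least $\delta_0/2$, that no candidate boundary crosses. The candidate interval containing $t$ extends at least $\delta_0/2$ to one side of $t$, say the left. Thus $\eta=\z'\beta$ on $(t-\delta_0/2,t+\bar d]\times F$ for a single $\beta$. Lemma~\ref{lem:affine}(ii), applied to the part left of $t$, gives $|\beta-\beta^-|^2\le CQ$. Therefore
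\[
\int_{(t,t+\bar d]\times F}f^2\le2\int(\eta-\eta^0)^2+C|\beta-\beta^-|^2\le CQ .
\]
By Lemma~\ref{lem:affine}, the left side is at least $c\bar d$ at a jump and $c\bar d^3$ at a kink. For small $c_0$ this forces $d<\delta_0/4$. True change points are at least $\delta_0$ from each other and from $0$ and $1$, so (i) follows.

Call the interval between a true change point and its match a \emph{gap}. By (i), the true change points divide each candidate interval into one piece of length at least $\delta_0/2$ and at most two gaps at its ends. Hence each candidate region $r$ contains exactly one cell with all sides at least $\delta_0/2$, its \emph{core}. Let $\pi(r)$ be the true region containing the core. The center of each true region lies in a core, so $\pi$ is onto. If $\cL=\cL^0$, it preserves the order on each axis. Lemma~\ref{lem:affine}(ii) gives $\gamma^2\le CQ$.

On a core, $a_A\le C\gamma$. Any other cell has a gap as one of its sides. If such a gap belongs to a jump, then $A\subseteq U(d_0)$, and $a_A\le C$ holds always. Otherwise $A\subseteq U(d_1)$, and $A$ is reached from the core by crossing at most $P$ kinks. Each crossing changes the true affine function by a multiple of some $x_b-t$ that is at most $Cd_1$ in absolute value on $A$. This proves (iii).
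\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mdl}]
All statements below hold almost surely for large $n$. By Lemma~\ref{lem:emp}, $W_n(1)=o(n)$. It follows that the true grid is admissible, that all admissible intervals have length at least $\delta_0=\delta/(2M)$, and that all admissible regions have $n_r\ge cn$. The number of cells is therefore bounded, and uniformly over admissible models,
\begin{equation}
\pen=\dim\cdot\log_2n+O(1),\qquad\text{where }\ \dim=\sum_{b\in\cB}(l_b+1)+\frac12\sum_rs_r .
\label{pen}
\end{equation}

Each loss is convex in $\eta$, with second derivative bounded away from zero on compact sets, uniformly in $y$. Hence
\[
\ell(y_i,\eta^0(\x_i)+s)-\ell(y_i,\eta^0(\x_i))\ge-\xi_is+c\min(s^2,|s|)\qquad\text{for all }s.
\]
Let $A\subseteq U(d)$ be a cell. The box $A'$ of Lemma~\ref{lem:affine}(i) contains at least $cn|A|-W_n(d)$ observations. Together with Lemma~\ref{lem:affine}(iii), this gives
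\begin{equation}
\sum_{\x_i\in A}\{\ell(y_i,\eta(\x_i))-\ell(y_i,\eta^0(\x_i))\}\ge cn|A|\min(a_A^2,a_A)-Ca_AW_n(d).
\label{cell}
\end{equation}

An admissible region $r$ contains a cell with sides at least $\delta_0/2$, on which $a_A\ge c|\beta_r|-C$. On all its cells $a_A\le C(1+|\beta_r|)$. By~\eqref{cell} with $d=1$, the excess loss on the region is at least $cn|\beta_r|$ once $|\beta_r|$ exceeds a constant. At $\beta_r=0$ it is at most $C\sum_i(1+|\xi_i|)\le Cn$. Thus the fitted coefficients exist in every submodel and are bounded by a constant $M_1$.

For candidates obeying this bound, $\min(a_A^2,a_A)\ge ca_A^2$. Summing~\eqref{cell} and using Lemma~\ref{lem:geom}(iii) yields
\[
\Gamma_n(\eta)-\Gamma_n(\eta^0)\ge c_1nQ-
\begin{cases}
C\{\gamma W_n(1)+W_n(d_0)+d_1W_n(d_1)\},&Q\le c_0,\\
C\sqrt Q\,W_n(1),&Q>c_0.
\end{cases}
\]
In the first case $\gamma^2+d_0+d_1^3\le CQ$. Also $\sqrt Q\,W_n(1)\le\epsilon nQ+W_n(1)^2/(\epsilon n)$. Lemma~\ref{lem:emp} with small $\epsilon$ now gives a negligible sequence $e_n$, the same for all candidates, such that
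\begin{equation}
\Gamma_n(\eta)-\Gamma_n(\eta^0)\ge c_1nQ/2-e_n .
\label{key}
\end{equation}

Compare the MDL estimate with the true model, and let $G_n=\pen^0-\widehat\pen=O(\log n)$. For binary responses, $\Gamma_n(\hat\eta)-\Gamma_n(\eta^0)\le G_n$. For regression,
\[
\Gamma_n(\hat\eta)-\Gamma_n(\eta^0)\le\Gamma_n(\eta^0)(e^{2G_n/n}-1)=(2\sigma^2+o(1))G_n .
\]
In either case \eqref{pen} and \eqref{key} give, for a constant $\kappa>0$,
\begin{equation}
c_1n\hat Q/2\le e_n+(\kappa+o(1))\{(\mathrm{dim}^0-\widehat{\dim})\log_2n+O(1)\}.
\label{final}
\end{equation}
Hence $\hat Q\to0$, and Lemma~\ref{lem:geom} applies. It shows that $\hat l_b\ge l_b^0$ for all $b$. Since $\gamma\to0$, it also shows that $\hat S_r\supseteq S^0_{\pi(r)}$ for all $r$. As $\pi$ is onto, $\widehat{\dim}\ge\mathrm{dim}^0$, with equality only if $\hat\cL=\cL^0$ and all submodels are correct. A strict inequality would be by at least $1/2$ and would make the right side of~\eqref{final} negative, because $e_n=o(\log n)$. So equality holds. Then $n\hat Q\le C(e_n+1)$, and Lemma~\ref{lem:geom}(i) and (ii) give the rates.
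\end{proof}

\section*{Proof of Theorem~\ref{thm:upper}}

The proof uses one lemma on the tests and one on the templates. Put $g(\x)=\mu(\eta^0(\x))p(\x)$. By (A1) and (A2), $|g(u,\vv)-g(\tilde u,\vv)|\le2M^3|u-\tilde u|^\alpha$ whenever $u$ and $\tilde u$ lie in the same true interval.

Call a window \emph{simple} if it contains no true change point, or exactly one, $t$, which lies in its middle third. Put $J=0$ in the first case and $J(\vv)=g(t+,\vv)-g(t-,\vv)$ in the second. A simple window $I$ of step $h$ satisfies
\begin{equation}
\sup_{\vv}\Big|\int s_I(u)g(u,\vv)\,du-hJ(\vv)\Big|\le8M^3h^{1+\alpha}.
\label{bias}
\end{equation}

\begin{lemma}
\label{lem:test}
If $C_0$ is sufficiently large, depending only on $P$ and $M$, then with probability at least $1-n^{-2}/2$ every test of a simple window satisfies $|T-mh\langle J,w\rangle|\le\tau$. On this event every flagged window contains a true change point.
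\end{lemma}

\begin{proof}
Condition on the first $m$ observations. Since $|w|\le3P$ and $w$ is supported on a set of volume $|\cO|/K$, \eqref{bias} shows that the mean of $T$ is within $Cmh^{1+\alpha}|\cO|/K$ of $mh\langle J,w\rangle$. The summands of $T$ are independent, are bounded by $3P$, and have variance at most $2Mh\|w\|^2$. By Bernstein's inequality, the stated bound fails for a given test with probability at most $2n^{-cC_0}$. There are at most $Cn(\log n)^{P+1}$ tests, and a union bound completes the proof.
\end{proof}

\begin{lemma}
\label{lem:template}
Suppose that $8L\le n$. Let $t$ be a true change point of predictor $b$, lying in the middle third of a window $H$ of step $h_0\le1/(4L_b)$. Take the mesh whose number of parts on each axis $a\ne b$ lies in $[4L_a,8L_a)$. Put $\lambda=mh_0/K$ and $q=\min(1,\lambda)$, and let $k$ be the largest power of two not exceeding $\max(1,\lambda/M)$. With probability at least $1-4\exp(-cmh_0\Delta^2)$, there is a number $\Sigma\ge cq\Delta^2$ such that the resulting template satisfies
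\[
|\cO|/K\le Cq,\qquad\langle J,w\rangle\ge c\Sigma-Ch_0^\alpha q,\qquad\|w\|^2\le C(\Sigma+h_0^\alpha q+q/k).
\]
The constants depend only on $P,M,\nu$.
\end{lemma}

\begin{proof}
The window $H$ is simple, and $qk\ge c\lambda$. Put
\[
J_D=K\int\phi_DJ,\qquad\Sigma=\frac1K\sum_{D\in\cO}|J_D|^2 .
\]
Then $|J_D|\le C$, and $|J_D|^2/K$ is the squared norm of the projection of $J$ onto the affine functions on $D$.

\emph{Step 1: the mesh captures the jump.} Let $f=\eta^0(t+,\cdot)-\eta^0(t-,\cdot)$. By (A1) and (A2), $Jf\ge(\nu/M)f^2$. If $f$ is affine on $D$, then the Cauchy--Schwarz inequality gives
\[
\frac\nu M\int_Df^2\le\int_DJf\le\frac{|J_D|}{\sqrt K}\Big(\int_Df^2\Big)^{1/2},
\]
so $|J_D|^2/K\ge c\int_Df^2$. The true change points of the other predictors divide the range of $\vv$ into boxes $F$ on which $f$ is affine. The mesh boxes contained in $F$ fill a box $F'$ whose sides are at least half those of $F$. By Lemma~\ref{lem:affine}, $\int_{F'}f^2\ge c\int_Ff^2$. Summing over $F$ and using (A3) gives
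\begin{equation}
\sum_D|J_D|^2\ge cK\Delta^2 .
\label{energy}
\end{equation}

\emph{Step 2: enough boxes are occupied.} Let $N_D$ count the points among $\x_1,\dots,\x_m$ in $H\times D$. The probability $p_D$ of this set lies between $3h_0/(MK)$ and $3Mh_0/K$. Thus $EN_D\ge3\lambda/M$, and Chernoff's bound gives $\Pr(N_D<k)\le\Pr(N_D\le\lambda/M)\le e^{-c\lambda}$. With $\vartheta=\max(1,\lambda)$,
\[
Ee^{-\vartheta1\{N_D\ge k\}}\le1-(1-e^{-c\lambda})(1-e^{-\vartheta})\le e^{-c_2\lambda}.
\]
For the last inequality, note that the middle expression is at most $1-c'\lambda$ for $\lambda\le1$. For $\lambda\ge1$ it is bounded away from $1$ and is at most $e^{-c\lambda}+e^{-\lambda}$.

Put $a_D=|J_D|^2/C\in[0,1]$ and $\bar a=\sum_Da_D$. Multinomial counts are negatively associated, so $E\prod_Df_D(N_D)\le\prod_DEf_D(N_D)$ for nonnegative nonincreasing functions $f_D$ \citep{JP}. Combined with Jensen's inequality $EZ^{a_D}\le(EZ)^{a_D}$, this gives $E\exp(-\vartheta\sum_{D\in\cO}a_D)\le e^{-c_2\lambda\bar a}$. Since $\vartheta q=\lambda$, Markov's inequality yields
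\[
\Pr\Big(\sum_{D\in\cO}a_D\le c_2q\bar a/2\Big)\le e^{-c_2\lambda\bar a/2}.
\]
By~\eqref{energy} and $K\lambda=mh_0$, therefore, $\Sigma\ge cq\Delta^2$ except with probability $\exp(-cmh_0\Delta^2)$. Next, $|\cO|\le\min(K,\sum_DN_D)$, and $\sum_DN_D\le6MK\lambda$ except with probability $\exp(-mh_0)$. Outside these two events $|\cO|/K\le6Mq$ and $Kk\Sigma\ge cmh_0\Delta^2$.

\emph{Step 3: the noise is controlled.} Condition on which set $H\times D$, if any, contains each of $\x_1,\dots,\x_m$, and suppose that the conclusions of Step 2 hold. The $\hat\theta_D$, $D\in\cO$, are then independent, and each is an average of $k$ independent bounded vectors. By~\eqref{bias}, their conditional means are
\[
\theta_D=\frac{h_0}{Kp_D}\{J_D+O(h_0^\alpha)\},\qquad\frac1{3M}\le\frac{h_0}{Kp_D}\le\frac M3 .
\]
Thus $\langle J,w\rangle=K^{-1}\sum_{D\in\cO}J_D'\hat\theta_D$ has conditional mean at least $\Sigma/(3M)-Ch_0^\alpha q$. It is a sum of independent terms whose squared ranges add up to at most $C\Sigma/(Kk)$. By Hoeffding's inequality, it falls more than $\Sigma/(6M)$ below its mean with probability at most $\exp(-cKk\Sigma)$.

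Hoeffding's inequality, applied to each coordinate, also gives $E\exp(ck|\hat\theta_D-\theta_D|^2)\le2$. By independence and Markov's inequality,
\[
ck\sum_{D\in\cO}|\hat\theta_D-\theta_D|^2\le|\cO|+Kk\Sigma
\]
except with probability $\exp(-Kk\Sigma)$. In that case
\[
\|w\|^2\le\frac2K\sum_{D\in\cO}\big(|\theta_D|^2+|\hat\theta_D-\theta_D|^2\big)\le C(\Sigma+h_0^{2\alpha}q+q/k).
\]
Adding the four exceptional probabilities proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Constants $\epsilon\le1/4$ and $C_1\ge1$ are chosen below, in this order, and $L\rho$ is then taken small in terms of them. In particular, $L\rho\le\epsilon/(4C_1)$. Since $\rho\ge1/n$, this implies $8L\le n$.

Fix a true change point $t$ of predictor $b$. Choose powers of two
\[
h_0\in(\epsilon/(2L_b),\epsilon/L_b],\qquad h\in[C_1\rho,2C_1\rho),
\]
so that $1/n\le h<h_0$. By (A3), there are windows $H$ and $I$ of steps $h_0$ and $h$ with $t$ in their middle thirds. Both are simple, and $I\subseteq H$.

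Suppose that the events of Lemmas~\ref{lem:test} and~\ref{lem:template} occur. By~\eqref{side}, $h^\alpha q\le h_0^\alpha q\le\epsilon^\alpha M\Delta^2q\le C\epsilon^\alpha\Sigma$. The test of $I$ with the template of Lemma~\ref{lem:template} therefore satisfies
\[
\frac{T-\tau}{mh}\ge\langle J,w\rangle-\frac{2\tau}{mh}
\ge(c-C\epsilon^\alpha)\Sigma-C\Big\{\sqrt{\frac{(\Sigma+q/k)\log n}{mh}}+\frac{\log n}{mh}\Big\},
\]
with constants free of $\epsilon$ and $C_1$. Fix $\epsilon$ so that $C\epsilon^\alpha\le c/2$. The right side is then positive once $mh/\log n$ exceeds a large multiple of
\[
\frac1\Sigma+\frac q{k\Sigma^2}\le C\Big(\frac1{q\Delta^2}+\frac1{\lambda\Delta^4}\Big)\le C\Big(\frac1{\Delta^2}+\frac{\bar R}{n\Delta^4}\Big)=\frac{Cn\rho}{\log n}.
\]
The second inequality uses $1/q\le1+1/\lambda$, $\Delta\le1$ and $\lambda\ge c\epsilon n/\bar R$, the last of which follows from $K\le8^{P-1}\bar R/L_b$. Hence $I$ is flagged if $C_1$ is large enough.

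There are at most $PL\le Pn$ true change points, and $mh_0\Delta^2\ge c\log n/(L\rho)$ for each of them. For small $L\rho$, the following thus holds with probability at least $1-n^{-2}$. Every flagged window contains a true change point, and every true change point $t$ lies in a flagged window $I_t$ of length at most $d=6C_1\rho<1/(2L)$.

Consider the selection step on this event. Either $I_t$ is kept, or it meets a kept window of length at most $d$. The latter contains a true change point within $2d<1/L$ of $t$, which must be $t$ itself. So each true change point lies in a kept window of length at most $d$, and that window contains no other. Any further kept window would contain a true change point and hence meet one of these, which is impossible. Therefore $\hat\cL=\cL^0$, and all location errors are at most $d$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:lower}}

For probability measures $F$ and $G$, let $\Bh(F,G)=-\log\int\sqrt{dF\,dG}$ be the Bhattacharyya distance. It is additive over product measures. By the Cauchy--Schwarz inequality, $\int\min(dF,dG)\ge\frac12e^{-2\Bh(F,G)}$. The following lemma measures the information lost through an unknown sign.

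\begin{lemma}
\label{lem:sign}
If $\Bh(F_+,F_-)=u$ and $\Bh(G_+,G_-)=v$, then
\[
\Bh\Big(\frac{F_+\otimes G_++F_-\otimes G_-}{2},\ \frac{F_+\otimes G_-+F_-\otimes G_+}{2}\Big)\le\min(u,v,8uv).
\]
\end{lemma}

\begin{proof}
Let $\bar F=(F_++F_-)/2$ and $\bar G=(G_++G_-)/2$, and write $dF_\pm=(1\pm U)\,d\bar F$ and $dG_\pm=(1\pm V)\,d\bar G$. Under $\bar F\otimes\bar G$ the variables $U$ and $V$ are independent, with $E\sqrt{1-U^2}=e^{-u}$ and $E\sqrt{1-V^2}=e^{-v}$. The two mixtures have densities $1\pm UV$. Their distance is therefore $-\log E\sqrt{1-U^2V^2}$, which is at most $\min(u,v)$ because $|U|,|V|\le1$.

If $\max(u,v)\ge1/8$, then $\min(u,v)\le8uv$. Otherwise, use $\sqrt{1-s}\le1-s/2$ to get $EU^2\le2u$ and $EV^2\le2v$. Then $E\sqrt{1-U^2V^2}\ge1-4uv\ge e^{-8uv}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
It may be assumed that $L_1=L\ge20$, since the bounds are trivial for smaller $L$. The laws of $y$ under $\eta^0=\Delta$ and $\eta^0=-\Delta$ are at distance $\Bh\le\Delta^2$ in all three models. Indeed, $e^{-\Bh}$ equals $e^{-\Delta^2/2}$ in the linear model and $1/\cosh(\Delta/2)$ in the logistic model, and it is at least $(1-2\Delta^2/\pi)^{1/2}$ in the probit model.

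\emph{Construction.} Divide each axis $b\ge2$ into $L_b$ equal intervals. This gives $K=\bar R/L$ boxes $D$. On $\{x_1\le1/2\}$, let $\eta^0$ alternate between $\Delta$ and $-\Delta$ over these boxes in a checkerboard pattern. Put $N=\lfloor L/10\rfloor$ and $u_j=1/2+(4j-3)/L$ for $j=1,\dots,N$, and call $\{u_j<x_1\le u_j+3/L\}$ the $j$th slab. Given signs $\sigma_{jD}$ and bits $\theta_j\in\{0,1\}$, set for $\vv\in D$
\[
\eta^0(x_1,\vv)=\begin{cases}\sigma_{jD}\Delta,&u_j<x_1\le t_j,\\-\sigma_{jD}\Delta,&t_j<x_1\le u_j+3/L,\end{cases}
\]
and set $\eta^0=0$ on the rest of $\{x_1>1/2\}$. For the first bound take $h=1/L$ and $t_j=u_j+(2+\theta_j)/L$. For the second take $t_j=u_j+1/L+\theta_jh$.

All intervals of the minimal grid have the lengths required by (A3). Every change point has size at least $\Delta$; on the axes $b\ge2$ this is ensured by the checkerboard. So all these models belong to $\Theta_0$. In the first construction, $l_1^0=1+3N-\sum_j\theta_j$. In the second, locations with errors below $h/2$ determine every $\theta_j$. In both cases a successful estimator therefore determines $\sum_j\theta_j$. Give the signs and bits independent uniform priors. It suffices to show that $\sum_j\theta_j$ cannot be guessed with probability greater than $C(h/\rho_*+L^{-1/4})$.

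\emph{Information in one slab.} Given the design points, the pairs consisting of $\theta_j$ and the responses in slab $j$ are independent over $j$, and the other responses carry no information about them. Let $b_j$ be the distance $\Bh$ between the laws of the responses in slab $j$ under $\theta_j=0$ and $\theta_j=1$, with the signs integrated out.

Changing $\theta_j$ reverses the sign of $\eta^0$ on a strip of width $h$. Among the design points of slab $j$ with $\vv\in D$, let $n'_D$ lie in this strip and $n''_D$ outside it. Given $\theta_j$, the responses for different $D$ are independent. Apply Lemma~\ref{lem:sign} for each $D$, with $G_\pm$ the laws of the responses in the strip and $F_\pm$ those of the remaining ones. This gives
\[
b_j\le\sum_D\min(\Delta^2n'_D,\ 8\Delta^4n'_Dn''_D).
\]
Since $En'_D=nh/K$ and $En'_Dn''_D\le3n^2h/(LK^2)$,
\[
Eb_j\le\min\Big(nh\Delta^2,\frac{24n^2h\Delta^4}{\bar R}\Big)\le\frac{48h\log L}{\rho_*}.
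\]
By Markov's inequality, $N^{-1}\sum_jb_j\le\frac14\log N$ except with probability $Ch/\rho_*$. Fix a design with this property.

\emph{The posterior.} The $\theta_j$ are independent under the posterior. Let $\omega_j$ be the posterior probability that $\theta_j=1$, and put $Z_j=\min(\omega_j,1-\omega_j)$. The $Z_j$ are independent, and $EZ_j$ is the Bayes error for $\theta_j$, which is at least $\frac14e^{-2b_j}$. Jensen's inequality gives $\sum_jEZ_j\ge\sqrt N/4$. As $\mathrm{Var}(Z_j)\le EZ_j$, Chebyshev's inequality shows that, except with probability $16/\sqrt N$,
\[
V=\sum_j\omega_j(1-\omega_j)\ge\frac12\sum_jZ_j\ge\frac{\sqrt N}{16}.
\]
The posterior characteristic function of $\sum_j\theta_j$ has modulus at most $e^{-V(1-\cos s)}$ at $s$. By Fourier inversion, every value of the sum has posterior probability at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos s)}\,ds\le V^{-1/2}\le4N^{-1/4}.
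\]
Adding the two exceptional probabilities completes the proof.
\end{proof}

\section*{Proof of Corollary~\ref{cor}}

\begin{proof}
The first claim in (i) is Theorem~\ref{thm:upper}. By~\eqref{side}, $\Delta^{-2}\le ML$. Since $\bar R\le L^P$, this gives $L\rho\le CL^{P+3}(\log n)/n$. Thus $L\rho\to\infty$ implies $\log L\ge c\log n$ for large $n$. Then $L\to\infty$ and $L\rho_*\to\infty$, and Theorem~\ref{thm:lower} gives the second claim.

In (ii), $\rho_*\ge a\rho$. Take $h=c'\rho$ in Theorem~\ref{thm:lower}, with $c'$ small. For large $n$, every estimator then miscounts the change points or errs by at least $c'\rho/2$ with probability at least $1/2$ under some member of $\Theta$. Theorem~\ref{thm:upper} supplies the matching upper bound.

In (iii), $L\rho$ is of the order $(L/n+L^{B+1}/n^2)\log n$. It is of order one when $L$ is of the order $\min\{n/\log n,\,(n^2/\log n)^{1/(B+1)}\}$. The claim follows from (i) and $\bar R=L^B$.
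\end{proof}

\end{document}
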